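# A Short Convergence Proof for the Augmented Lagrangian Method in Instantaneously Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper, we revisit the convergence theorem of Li, Fridovich-Keil, Sojoudi, and Tomlin for reinforcement learning with a constraint at every time step. The theorem states that the reward of a policy maximizing their augmented Lagrangian surrogate tends to the constrained optimum as the penalty coefficient $\rho$ grows. Their argument rests on strong duality for constrained Markov decision processes. We prove the theorem from the definitions, by shifting one multiplier and completing one square. The proof invokes no duality theorem and uses no convexity, compactness, or continuity. It also gives an explicit $O(1/\rho)$ error bound that is uniform in the multiplier.**

## I. Introduction

Reinforcement learning (RL) is often applied to physical systems, where a high reward does not make up for an unsafe action. A limit on a discounted total cost leads to a Constrained Markov Decision Process (CMDP) [1], which has no duality gap under Slater's condition [2]. Requirements such as collision avoidance, however, apply at each time step separately.

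For such instantaneous constraints, Li et al. [3] subtract from the reward a linear and a quadratic penalty on the violation. Their main theorem [3, Proposition 3] says that maximizing this surrogate recovers the optimal constrained reward as the quadratic coefficient tends to infinity. Their proof has three layers. The first is the duality theorem of [2], which depends on the convexity of the set of occupation measures and on perturbation duality. The second is a lemma comparing the ordinary and augmented dual functions. The third is a case analysis on the order of the two optimal multipliers.

The closest later proof that we know is that of Peng et al. [4, Theorem 1], for a variant with additional constraints. It also identifies the dual value with the primal value in a lemma and then compares two multipliers. Other recent analyses treat different augmented Lagrangians, with state-dependent multipliers [5] or cumulative constraints [6]. The authors of [7] show that a finite penalty suffices for deterministic systems with a uniformly bounded time to failure.

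In this paper, we replace all three layers by two chains of inequalities. Both use ideas from classical optimization. Forcing feasibility by strengthening a penalty beyond a dual solution is familiar from exact penalty functions [8] and sharp Lagrangian methods [9, 10]. Comparing a penalized maximizer with a feasible optimum is the usual first step for quadratic penalties [11, Chapter 17], and $O(1/\rho)$ estimates in the presence of a multiplier go back at least to [12]. Our contribution is to observe that, for this surrogate, the first idea yields the only duality inequality needed, and that the theorem then follows from a pointwise bound.

Sections II and III set up the problem and state the theorem of [3]. Section IV gives our results, whose proofs are in the Appendix. Section V contains two examples, and Section VI concludes.

## II. Instantaneous and Cumulative Constraints

In this section, we recall the setting of [3].

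Consider a Markov decision process with state space $\mathcal Z$, action space $\mathcal A$, transition kernel $p_z$, initial distribution $p_0$, and discount factor $\gamma\in[0,1)$. The reward $r$ and the constraint function $g$ are bounded measurable functions on $\mathcal Z\times\mathcal A$. A policy $\pi$ is a stochastic kernel from $\mathcal Z$ to $\mathcal A$. We write $\mathbb E_\pi$ for expectation when $z_0\sim p_0$, $a_t\sim\pi(\cdot|z_t)$, and $z_{t+1}\sim p_z(\cdot|z_t,a_t)$. Define

$$
J(\pi):=\mathbb E_\pi\sum_{t=0}^\infty\gamma^t r(z_t,a_t),\qquad
G(\pi):=\mathbb E_\pi\sum_{t=0}^\infty\gamma^t g(z_t,a_t).
$$

**Problem 1** (Instantaneously Constrained RL)**.** *Find a policy attaining*

$$
p^*:=\max_\pi\ J(\pi)\quad\text{s.t.}\quad \mathbb E_\pi[g(z_t,a_t)]\le0,\quad\forall t\in\{0,1,\dots\}. \tag{1}
$$

The analysis in [3] links (1) to a cumulative constraint through the following assumption.

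**Assumption 1.** *(a) The relative interior of the feasible set of (1) is non-empty. (b) Every policy with $G(\pi)\le0$ is feasible for (1).*

## III. The Surrogate Function and Its Dual

In this section, we define the surrogate and state the theorem to be proved.

Let $x_t:=\mathrm{Relu}(g(z_t,a_t))=\max\{g(z_t,a_t),0\}$ be the violation at time $t$, and set

$$
V(\pi):=\mathbb E_\pi\sum_{t=0}^\infty\gamma^t x_t,\qquad
W(\pi):=\mathbb E_\pi\sum_{t=0}^\infty\gamma^t x_t^2 .
$$

For $\lambda\le0$ and $\rho\ge0$, the surrogate [3, Eq. (9)] is

$$
R(\pi,\lambda,\rho):=J(\pi)+\lambda V(\pi)-\frac\rho2W(\pi). \tag{2}
$$

As in [3], define

$$
\begin{aligned}
d_\rho(\lambda)&:=\max_\pi R(\pi,\lambda,\rho),\\
\pi_\rho^*(\lambda)&\in\arg\max_\pi R(\pi,\lambda,\rho),\\
\lambda_\rho^*&\in\arg\min_{\lambda\le0}d_\rho(\lambda).
\end{aligned} \tag{3}
$$

These definitions are part of the statement in [3], which thus presupposes that the extrema are attained. We adopt the same convention and allow ties to be broken arbitrarily.

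**Theorem** ([3, Proposition 3])**.** *Let Assumption 1 hold, and let (1) have an optimal policy $\pi^*$ under which $g(z_t,a_t)\le0$ almost surely for every $t$. Then*

$$
\big|J(\pi^*)-J(\pi_\rho^*(\lambda_\rho^*))\big|\to0\quad\text{as }\rho\to\infty. \tag{4}
$$

## IV. Convergence Analysis

In this section, we state a quantitative form of the theorem under weaker hypotheses.

**Proposition 1.** *Suppose that $\gamma>0$ or that Assumption 1(b) holds. Let (1) have an optimal policy $\pi^*$ under which $g(z_t,a_t)\le0$ almost surely for every $t$. Fix one $\bar\rho\ge0$ for which the objects in (3) exist, and put $\bar\lambda:=\lambda^*_{\bar\rho}$. Then, for all $\rho>2\bar\rho$ and $\lambda\le0$, every maximizer $\pi$ of $R(\cdot,\lambda,\rho)$ satisfies*

$$
0\le\frac\rho2W(\pi)\le J(\pi)-p^*\le\frac{2\bar\lambda^2}{(1-\gamma)(\rho-2\bar\rho)}. \tag{5}
$$

*In particular, (4) holds.*

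The proof places $p^*$ between two values of the surrogate at the same policy $\pi$. One has the fixed parameters $(\bar\lambda,\bar\rho)$, and the other has the parameters $(\lambda,\rho)$. A linear combination of these two inequalities cancels the reward and leaves a concave quadratic in $x_t$.

**Remark 1.** *The bound (5) also controls feasibility. If $\gamma>0$, then for each fixed $t$, Jensen's inequality gives $\mathbb E_\pi[g(z_t,a_t)]\le(\gamma^{-t}W(\pi))^{1/2}=O(1/\rho)$. Since $\lambda\le0$ is arbitrary, both estimates apply to the iterates of [3, Algorithm 1] when its policy step is solved exactly and its penalty coefficient tends to infinity.*

**Remark 2.** *The proof of Proposition 1 uses no structure of the set of policies. It remains valid when (1) and (3) are both posed over a restricted class, such as deterministic or parametrized policies.*

Proposition 1 proves the theorem as stated in [3]. One may also ask what happens if $d_\rho$ is only a supremum, attained for some multipliers and not for others. Example 1 below shows that (4) can then fail. It remains true if Assumption 1(a) is taken to mean Slater's condition, which is the hypothesis required by the appeal to [2] in [3]. We record this variant for completeness. It is not used in the proof of Proposition 1.

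**Proposition 2.** *Let Assumption 1(b) hold, let $\pi^*$ be as in Proposition 1, and suppose that $G(\hat\pi)<0$ for some policy $\hat\pi$. Put $\bar\rho:=0$ and $\bar\lambda:=(p^*-J(\hat\pi))/G(\hat\pi)$. Then (5) holds whenever $\rho>0$, $\lambda\le0$, and $\pi$ maximizes $R(\cdot,\lambda,\rho)$. No other extremum in (3) needs to be attained.*

## V. Examples

In this section, we examine the hypotheses and the constant in (5). Both examples have a single state, so a policy is a distribution on $\mathcal A$.

**Example 1.** Let $\mathcal A=[0,1]$, $g(a)=a$, and $r(a)=a^{3/2}$. The only feasible policy plays $a=0$, so $p^*=0$. Assumption 1 holds, since a single point is its own relative interior in the sense of convex analysis. For $\rho\ge1$, the surrogate reward per step is

$$
a^{3/2}+\lambda a-\frac\rho2a^2=\Big(\lambda+\frac1{2\rho}\Big)a-\frac{\rho a}2\Big(\sqrt a-\frac1\rho\Big)^2 .
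$$

Hence $d_\rho\ge0$, with equality at $\lambda=-1/(2\rho)$, where the action $a=\rho^{-2}$ is a maximizer. The policy in (4) can therefore be infeasible for every $\rho\ge1$. Proposition 1 applies here, although Slater's condition fails, as it does whenever $g\ge0$.

Now add $1$ to the reward of every action $a>0$, and define $d_\rho$ by a supremum. Letting $a\downarrow0$ shows that $d_\rho\ge1/(1-\gamma)$. Equality again holds at $\lambda=-1/(2\rho)$, with maximizer $a=\rho^{-2}$. The discounted reward of this maximizer tends to $1/(1-\gamma)$, while $p^*=0$, so (4) fails. In this modified problem, the supremum is not attained for $\lambda<-1/(2\rho)$. Thus the attainment convention in (3) cannot simply be removed from the theorem. ■

**Example 2.** Let $\mathcal A=\{0,1\}$ and $r(a)=g(a)=a$. We may take $\bar\rho=0$ and $\bar\lambda=-1$. For $\rho=2$, the multiplier $\lambda=0$ minimizes $d_\rho$, and the action $a=1$ is a corresponding maximizer. The last three expressions in (5) all equal $1/(1-\gamma)$, so the factor $2$ in the numerator cannot be reduced. ■

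## VI. Conclusion

We proved the convergence theorem of [3] directly from the definition of the surrogate. An optimal multiplier at a single value of the penalty coefficient controls the maximizers at all sufficiently large values. This removes CMDP duality from the argument and gives convergence rates for both the reward and the constraint violation.

## Appendix

*Proof of Proposition 1.* Let $\sigma:=\pi^*_{\bar\rho}(\bar\lambda-1)$. Since $\bar\lambda$ minimizes $d_{\bar\rho}$,

$$
d_{\bar\rho}(\bar\lambda)\le d_{\bar\rho}(\bar\lambda-1)=R(\sigma,\bar\lambda,\bar\rho)-V(\sigma)\le d_{\bar\rho}(\bar\lambda)-V(\sigma). \tag{6}
$$

Hence $V(\sigma)=0$, and so $\sigma$ is feasible. Indeed, if $\gamma>0$ then every $x_t$ vanishes almost surely under $\sigma$, and otherwise Assumption 1(b) applies because $G\le V$. Thus (6) gives $d_{\bar\rho}(\bar\lambda)\le J(\sigma)\le p^*$. As $\pi^*$ incurs no penalty and $\pi$ is a maximizer,

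$$
R(\pi,\bar\lambda,\bar\rho)\le p^*=R(\pi^*,\lambda,\rho)\le R(\pi,\lambda,\rho). \tag{7}
$$

Since $\lambda\le0$, the right inequality gives $\frac\rho2W(\pi)\le J(\pi)-p^*$. With $\kappa:=\rho-2\bar\rho>0$, the two inequalities together give

$$
\begin{aligned}
J(\pi)-p^*&\le J(\pi)+R(\pi,\lambda,\rho)-2R(\pi,\bar\lambda,\bar\rho)\\
&=\mathbb E_\pi\sum_{t=0}^\infty\gamma^t\Big(\lambda x_t-2\bar\lambda x_t-\frac\kappa2x_t^2\Big)
\le\frac{2\bar\lambda^2}{(1-\gamma)\kappa},
\end{aligned} \tag{8}
$$

because $\lambda x_t\le0$ and $-2\bar\lambda x-\frac\kappa2x^2=\frac{2\bar\lambda^2}\kappa-\frac\kappa2\big(x+\frac{2\bar\lambda}\kappa\big)^2$. This proves (5). Taking $\lambda=\lambda^*_\rho$ and letting $\rho\to\infty$ proves (4). □

The remaining proof concerns only the variant with unattained suprema. It uses the standard mixing of occupation measures (see [1, 2]), which we write out.

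*Proof of Proposition 2.* The derivation of (5) from (7) is unchanged, and so is the right inequality in (7). It remains to show that $J(\pi)+\bar\lambda V(\pi)\le p^*$.

Let $P_\pi$ be the state transition kernel under $\pi$, and let $m_\pi:=\sum_{t\ge0}\gamma^tp_0P_\pi^t$. Iterating the equation $m=p_0+\gamma mP_\pi$ shows that $m_\pi$ is its only solution among finite measures. The same holds for every other policy. Put

$$
s:=-G(\hat\pi),\qquad\theta:=\frac s{s+V(\pi)},\qquad m:=\theta m_\pi+(1-\theta)m_{\hat\pi}.
$$

Let $w:\mathcal Z\to[0,1]$ be a density of $\theta m_\pi$ with respect to $m$, and define the policy $\sigma(\cdot|z):=w(z)\pi(\cdot|z)+(1-w(z))\hat\pi(\cdot|z)$. Then

$$
m(dz)\,\sigma(da|z)=\theta\,m_\pi(dz)\,\pi(da|z)+(1-\theta)\,m_{\hat\pi}(dz)\,\hat\pi(da|z). \tag{9}
$$

Integrating $p_z$ against (9) gives $p_0+\gamma mP_\sigma=m$, so $m=m_\sigma$. Integrating $g$ gives

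$$
G(\sigma)=\theta G(\pi)-(1-\theta)s\le\theta V(\pi)-(1-\theta)s=0,
$$

so $\sigma$ is feasible by Assumption 1(b). Integrating $r$ then gives $\theta J(\pi)+(1-\theta)J(\hat\pi)=J(\sigma)\le p^*$. Since $(1-\theta)/\theta=V(\pi)/s$, this rearranges to $J(\pi)+\bar\lambda V(\pi)\le p^*$. □
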